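\documentclass[a4paper,11pt]{article}

\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\Cov}{\mathsf{Cov}\,}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\toD}{\xrightarrow[N\to\infty]{\mathscr{D}}}
\newcommand{\toP}{\xrightarrow[N\to\infty]{\prob}}

\begin{document}

\begin{center}
\Large\textbf{Change Point Tests in Panel Data with Fixed Panel Size:\\
A Short Proof for Ratio and Non-Ratio Statistics}\\[11pt]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} The aim of this note is to simplify the asymptotic theory
of two tests for a common change in the means of many short panels.
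Pe\v{s}tov\'{a} and Pe\v{s}ta obtained the null limits of a CUSUM statistic
and of a ratio statistic, and showed that both diverge under the alternative.
We prove these results under the same assumptions by writing the statistics
as homogeneous functions of one random vector. Under the null, this vector has
a Gaussian limit. Under the alternative, it tends after rescaling to a vector
of zeros followed by ones. In each case it remains to evaluate the functions
at the limit. No drift has to be calculated, and consistency needs neither the
null distribution nor the central limit theorem. The proof also covers
vanishing denominators and singular covariance matrices.
\end{quote}

\section{Introduction}\label{sec:intro}
We consider $N$ independent panels, each observed at $T$ time points, and ask
whether their means jump at a common unknown time. The length $T$ stays fixed
while $N$ grows. For this problem, \citet{PP2015} adapted a ratio statistic of
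\citet{HHH2008}, and \citet{PP2016} treated it together with a CUSUM
statistic. Dependent, heteroscedastic and non-stationary panels were studied
later by \citet{MPP2018,MPP2020}.

The main theorem of \citet{PP2016} gives the null limits of both statistics,
and a companion theorem gives consistency. The simplest proofs known to us are
the ones in that paper, which follow the scheme of \citet{HHH2008}. Under the
null, the statistics are rewritten through a forward and a backward partial
sum process. Under the alternative, a drift is calculated for each statistic,
and the null theorem is used to control the denominator.

Here both theorems are read off from one representation, formula~\eqref{rep}
below. The tools are classical. The passage from a limit theorem for sums to a
functional of those sums is common to our proof and the earlier ones. The
device of rescaling the data, so that an invariant statistic can be evaluated
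at a limiting direction, is known from the theory of autocorrelation tests;
see \citet[Section~2.2.1]{PrPo2017} and the work discussed there. Our
contribution is the shorter route that these tools give for the panel
statistics.

\section{Panel Change Point Model}\label{sec:model}
The observations are
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\mathcal{I}\{t>\tau\}+\sigma\eps_{i,t},
\quad 1\leq i\leq N,\ 1\leq t\leq T,
\end{equation}
with $T\geq 2$, $\sigma>0$ and $\tau\in\{1,\ldots,T\}$ fixed. The levels
$\mu_i$ and the jumps $\delta_i$ are unknown constants, which may depend on
$N$.

\begin{assump}\label{ass:errors}
\normalfont The error vectors
$\bm{\eps}_i=[\eps_{i,1},\ldots,\eps_{i,T}]^{\top}$ are iid. Their entries
have mean zero and variance one, and
$\rho_t=\Cov(\eps_{i,s},\eps_{i,s+t})$ does not depend on $s$.
\end{assump}

The matrix $\Var\bm{\eps}_1$ is allowed to be singular. We put
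\[
r(t)=\Var\sum_{s=1}^t\eps_{1,s}\quad\mbox{and}\quad
R(t,v)=\Cov\left(\sum_{s=1}^t\eps_{1,s},\sum_{u=t+1}^v\eps_{1,u}\right),
\quad t<v.
\]
The \emph{null hypothesis} and the \emph{alternative} are
\[
H_0:\ \tau=T\qquad\mbox{and}\qquad
H_1:\ \tau<T\mbox{ and }\delta_i\neq 0\mbox{ for some }i.
\]

\section{Test Statistics and Asymptotic Results}\label{sec:results}
Write $\overline{Y}_{i,t}$ for the mean of $Y_{i,1},\ldots,Y_{i,t}$ and
$\widetilde{Y}_{i,t}$ for the mean of $Y_{i,t+1},\ldots,Y_{i,T}$. The
\emph{CUSUM statistic} is
\[
\mathcal{C}_N(T)=\frac{1}{\sqrt{N}}\max_{t=1,\ldots,T-1}
\left|\sum_{i=1}^N\sum_{s=1}^t\left(Y_{i,s}-\overline{Y}_{i,T}\right)\right|,
\]
and the \emph{ratio statistic}, defined for $T\geq 4$, is
\[
\mathcal{R}_N(T)=\max_{t=2,\ldots,T-2}
\frac{\max_{s=1,\ldots,t}\left|\sum_{i=1}^N\sum_{r=1}^s
\left(Y_{i,r}-\overline{Y}_{i,t}\right)\right|}
{\max_{s=t,\ldots,T-1}\left|\sum_{i=1}^N\sum_{r=s+1}^T
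\left(Y_{i,r}-\widetilde{Y}_{i,t}\right)\right|}.
\]
Assumption~\ref{ass:errors} does not prevent a denominator from vanishing, for
instance when the errors are discrete. We therefore let ratios take values in
$[0,\infty]$, with $a/0=\infty$ for $a>0$ and $0/0=0$. Any other fixed value
of $0/0$ would serve in both theorems.

We begin with the main result, Theorem~1 of \citet{PP2016}.

\begin{theorem}[Under Null]\label{underNull}
Let $[X_1,\ldots,X_T]^{\top}$ be a centered Gaussian vector with
$\Var X_t=r(t)$ and $\Cov(X_t,X_v)=r(t)+R(t,v)$ for $t<v$, and put
$Z_t=X_T-X_t$. If $H_0$ and Assumption~\ref{ass:errors} hold, then
\[
\mathcal{C}_N(T)\toD\sigma\max_{t=1,\ldots,T-1}\left|X_t-\frac{t}{T}X_T\right|
\]
and
\[
\mathcal{R}_N(T)\toD\max_{t=2,\ldots,T-2}
\frac{\max_{s=1,\ldots,t}\left|X_s-\frac{s}{t}X_t\right|}
{\max_{s=t,\ldots,T-1}\left|Z_s-\frac{T-s}{T-t}Z_t\right|}.
\]
\end{theorem}

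The proof shows that the limiting denominators are almost surely positive
whenever $\rho_1<1$. For consistency, the total jump has to dominate the
noise.

\begin{assump}\label{ass:jumps}
\normalfont The numbers $d_N=N^{-1/2}\sum_{i=1}^N\delta_i$ satisfy
$|d_N|\to\infty$.
\end{assump}

\begin{theorem}[Under Alternative]\label{underAlternative}
If $H_1$ and Assumptions~\ref{ass:errors} and~\ref{ass:jumps} hold, then
$\mathcal{C}_N(T)\toP\infty$. If also $\tau\leq T-3$, then
$\mathcal{R}_N(T)\toP\infty$.
\end{theorem}

This contains Theorem~2 of \citet{PP2016}, which is stated with
$\tau\leq T-3$ for both statistics. The proofs are in
Appendix~\ref{app:proofs}.

\section{Conclusions}\label{sec:concl}
The CUSUM statistic, the numerators and denominators of the ratio, and their
Gaussian limits are all values of one deterministic function. This function is
continuous, ignores shifts, scales with its argument, and vanishes only on
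constant vectors.

Under the null, these facts replace the two partial sum processes and the
separate rewriting of the statistics in terms of each. They also reduce the
continuity of the ratio to the variance of a single difference. That step is
not checked in \citet{PP2016}, where the passage to the limit is attributed to
the Cram\'{e}r--Wold device. Under the alternative, one rescaling replaces the
two drift calculations and the limit distribution of the denominator. The only
probabilistic estimate left is Chebyshev's inequality.

\subsection{Discussion}\label{subsec:disc}
The remaining use of the central limit theorem is inherent in
Theorem~\ref{underNull}. Take $T$ even and $\eps_{i,t}=(-1)^t\eta_i$, where
the $\eta_i$ are iid and symmetric with variance one. Under $H_0$ we then have
$\mathcal{C}_N(T)=\sigma|N^{-1/2}\sum_{i=1}^N\eta_i|$, so the first assertion
of the theorem is equivalent to the central limit theorem for the $\eta_i$.

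Consistency asks for much less. The proof of Theorem~\ref{underAlternative}
uses Assumption~\ref{ass:errors} only to obtain
$\sum_{i=1}^N\bm{\eps}_i\big/\sum_{i=1}^N\delta_i\to\bm{0}$ in probability.
It therefore applies unchanged to dependent or heavy-tailed errors that have
this property.

\appendix
\section{Proofs}\label{app:proofs}
Besides Chebyshev's inequality, we use two textbook results.
\begin{itemize}
\item \emph{Central limit theorem} \citep[Example~2.18]{vdV1998}. For iid
centered random vectors $\bm{\eps}_i$ with a finite, possibly singular,
covariance matrix $\bm{\Sigma}$, the vector
$N^{-1/2}\sum_{i=1}^N\bm{\eps}_i$ converges in distribution to
$\mathsf{N}(\bm{0},\bm{\Sigma})$.
\item \emph{Mapping theorem} \citep[Theorem~2.7]{Bill1999}. If
$\bm{\xi}_N\to\bm{\xi}$ in distribution, and a Borel map $f$ between metric
spaces is almost surely continuous at $\bm{\xi}$, then
$f(\bm{\xi}_N)\to f(\bm{\xi})$ in distribution.
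\end{itemize}

For a vector $\bm{y}$ of any length $n$, with mean $\bar{y}$ and partial sums
$S_k=y_1+\cdots+y_k$, let
\begin{equation}\label{K}
K(\bm{y})=\max_{k=1,\ldots,n}\left|\sum_{j=1}^k(y_j-\bar{y})\right|
=\max_{k=1,\ldots,n}\left|S_k-\frac{k}{n}S_n\right|.
\end{equation}
The term $k=n$ is zero. By the first expression, $K$ is continuous, and
\begin{equation}\label{props}
K(a\bm{y}+b\bm{1})=|a|K(\bm{y})\quad(a,b\in\mathbb{R}),\qquad
K(\bm{y})=0\iff y_1=\cdots=y_n,
\end{equation}
where $\bm{1}$ is the vector of ones. Define the Borel function
\[
F(\bm{x})=\max_{t=2,\ldots,T-2}
\frac{K(x_1,\ldots,x_t)}{K(x_T,x_{T-1},\ldots,x_{t+1})},
\quad\bm{x}\in\mathbb{R}^T.
\]
By~\eqref{props}, $F(a\bm{x}+b\bm{1})=F(\bm{x})$ for $a\neq 0$.

Summing over $i$ first, we see that $\mathcal{C}_N(T)$ and $\mathcal{R}_N(T)$
are the values of $K$ and $F$ at
$N^{-1/2}\sum_{i=1}^N[Y_{i,1},\ldots,Y_{i,T}]^{\top}$. The levels $\mu_i$ add
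only a multiple of $\bm{1}$ to this vector. Hence model~\eqref{model} gives
\begin{equation}\label{rep}
\mathcal{C}_N(T)=K(d_N\bm{h}+\sigma\bm{\xi}_N),\qquad
\mathcal{R}_N(T)=F(d_N\bm{h}+\sigma\bm{\xi}_N),
\end{equation}
where $d_N=N^{-1/2}\sum_{i=1}^N\delta_i$, $h_t=\mathcal{I}\{t>\tau\}$ and
$\bm{\xi}_N=N^{-1/2}\sum_{i=1}^N\bm{\eps}_i$.

\begin{proof}[Proof of Theorem~\ref{underNull}]
Here $\bm{h}=\bm{0}$, so the statistics equal $\sigma K(\bm{\xi}_N)$ and
$F(\bm{\xi}_N)$. By the central limit theorem, $\bm{\xi}_N$ converges in
distribution to $\bm{G}\sim\mathsf{N}(\bm{0},\Var\bm{\eps}_1)$. By the
definitions of $r$ and $R$, we may take $X_t=G_1+\cdots+G_t$, and then
$Z_t=G_T+\cdots+G_{t+1}$. The second expression in~\eqref{K} shows that the
asserted limits are $\sigma K(\bm{G})$ and $F(\bm{G})$.

The mapping theorem applies to the continuous function $K$. Every denominator
of $F$ involves both $x_{T-1}$ and $x_T$, so by~\eqref{props} $F$ is
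continuous wherever $x_{T-1}\neq x_T$. Since
$G_T-G_{T-1}\sim\mathsf{N}(0,2-2\rho_1)$, the mapping theorem applies to $F$
when $\rho_1<1$. When $\rho_1=1$, all differences of adjacent entries of
$\bm{\xi}_N$ and of $\bm{G}$ have mean and variance zero, so
$F(\bm{\xi}_N)=F(\bm{0})=F(\bm{G})$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{underAlternative}]
The entries of $\bm{\xi}_N$ have mean zero and variance one, and
$|d_N|\to\infty$. Chebyshev's inequality therefore gives
\[
\bm{w}_N:=\bm{h}+\frac{\sigma}{d_N}\bm{\xi}_N\toP\bm{h}.
\]
By~\eqref{props} and~\eqref{rep}, $\mathcal{C}_N(T)=|d_N|K(\bm{w}_N)$ and
$\mathcal{R}_N(T)=F(\bm{w}_N)$. As $\bm{h}$ is not constant, $K(\bm{w}_N)$
tends in probability to $K(\bm{h})>0$, which proves the first claim.

If $\tau\leq T-3$, then $h_1=0$ and $h_{T-2}=h_{T-1}=h_T=1$. In the term
$t=T-2$ of $F(\bm{w}_N)$, the numerator tends in probability to
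$K(h_1,\ldots,h_{T-2})>0$ and the denominator to $K(1,1)=0$. This term, and
with it the maximum, tends to infinity in probability.
\end{proof}

\end{document}
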